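# The Hypo-Limit of the Multivariate Grenander Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We identify the limit, in the hypo-distance, of the maximum likelihood estimator of a coordinatewise nonincreasing density on $[0,1]^d$, $d\ge2$, when the actual density is continuous on the cube and positive on $[0,1)^d$. The limit exists in distribution and is random. It agrees with the actual density off the coordinate faces, carries an independent random wall on each of these faces, and is infinite where two of them meet. On faces of codimension $k\ge2$, the estimator grows like $(\log n)^{k-1}$ and has an explicit max-stable limit, which gives the limit law of the height of the mode. We also find the almost sure set of cluster points; it does not contain the actual density. Two remedies have sharp thresholds. Discarding the region where $nx_1\cdots x_d<\lambda^n$, with $\lambda^n=o(n)$, gives consistency in probability in the hypo-distance if and only if $\lambda^n/\log\log n\to\infty$. A vanishing penalty $\delta^n\sup f$ makes the height of the mode consistent if and only if $n\delta^n/(\log n)^{d-1}\to\infty$, but it removes the walls only when the actual density is constant on the coordinate faces.

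**Keywords:** shape-constrained estimation, block decreasing densities, hypo-convergence, boundary behavior, max-stable processes, Erdős–Rényi law, penalization.

## 1 Introduction

A likelihood ignores the values of a density on a null set, but the hypo-distance does not. Royset and Wets [16] use this metric because it controls modes, their heights, and level sets. Their consistency theorem places the cluster points of a constrained maximum likelihood estimator among the upper semicontinuous (usc) *versions* of the actual density $f^0$. It leaves open which versions occur.

For nonincreasing densities on an interval, the versions differ only at the origin. There the estimator of Grenander [7] converges in distribution to $f^0(0)/U$, with $U$ uniform on $(0,1)$. This result is due to Woodroofe and Sun [19], who also show that penalizing the value at the origin restores consistency. Kulikov and Lopuhaä [12] study the estimator near the origin, and Balabdaoui et al. [2] treat unbounded densities. Section 4.2 of [16] offers a further remedy.

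Coordinatewise monotonicity is preserved under hypo-convergence in every dimension [16, Proposition 4.3]. For $d\ge2$, however, a version of $f^0$ can take different values on all $d$ coordinate faces $\{x_i=0\}$, so entire functions are left undetermined. This raises the question: *what does the multivariate Grenander estimator hypo-converge to?*

We answer it for an actual density that is continuous on $[0,1]^d$ and positive on $[0,1)^d$. The estimator converges in distribution to $f^0$ with $d$ independent random walls attached. Each wall is constructed from a Poisson process. We do not have its law in closed form, but we find its support and its exact tail asymptotics. Where walls meet the estimator diverges, and there the limit laws are explicit. In particular,
$$\frac{(d-1)!}{(\log n)^{d-1}}\,\sup\hat f^n\ \longrightarrow\ \frac{f^0(0)}{\mathcal E}\quad\text{in distribution},$$
where $\mathcal E$ is standard exponential. The cluster points are, almost surely, exactly those monotone usc versions of $f^0$ that are infinite wherever two coordinates vanish. We then determine how much of the cube must be discarded to regain consistency, and what can be achieved with the penalty on the height of the mode used in [16, Section 4.9].

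The multivariate estimator goes back to Robertson [15], and its description through level sets is developed by Polonik [14]. Biau and Devroye [3] give minimax rates in $L_1$, and [13, 11] study the smaller class of scale mixtures of uniform densities. In isotonic regression, [9] gives risk bounds and [10] gives pointwise limit laws for block estimators. We know of no limit theory for the multivariate density estimator on the coordinate faces.

The scales $(\log n)^{d-1}$ and $\log\log n$ are familiar from weighted empirical processes indexed by boxes [4, 1]. The difficulty here is that the estimator involves all lower sets, and these can extend far along the surfaces $x_1\cdots x_d=\text{const}$. We overcome it with a deterministic localization lemma, whose proof uses a weighted maximization in the spirit of Ekeland's principle [5]. For convergence in distribution of semicontinuous functions, see [17].

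Section 2 defines the estimators. Section 3 develops the limit theory, and Section 4 examines the two remedies. Routine proofs are in the appendix.

## 2 Framework

Throughout, $d\ge2$ and $S=[0,1]^d$. Inequalities between vectors are componentwise, $[a,b]$ is a box, $\mathbf 1=(1,\dots,1)$, $v(x)=x_1\cdots x_d$, and $|B|$ is Lebesgue measure. A set $L\subset[0,\infty)^d$ is a *lower set* if $x\in L$ implies $[0,x]\subset L$. Its complement is an *upper set*. Positive constants $c,C$ may change from line to line.

**Standing assumption.** The vectors $X^1,X^2,\dots$ are iid with a nonincreasing density $f^0$ that is continuous on $S$ and positive on $[0,1)^d$. We write $\beta=f^0(0)$.

### 2.1 The Space of Nonincreasing Functions

Let $F$ be the set of nonincreasing usc functions $f:S\to[0,\infty]$, equipped with the hypo-distance. It is a compact metric space [16, Propositions 2.1 and 4.3]. Convergence $f^n\to f$ means that, for every $x\in S$,

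- $\limsup f^n(x^n)\le f(x)$ for all $x^n\to x$, and
- $\liminf f^n(x^n)\ge f(x)$ for some $x^n\to x$.

In particular, $\sup f=f(0)$ is continuous on $F$.

Let $D$ be the set of rational points of $[0,1)^d$. Let $\mathcal G$ be the compact space of nonincreasing functions $g:D\to[0,\infty]$ under pointwise convergence. We write $y\prec x$ if, for each $i$, either $y_i<x_i$ or $y_i=0$.

**2.1 Proposition** (reduction to countably many points) *The formula $\Psi g(x)=\inf\{g(y):y\in D,\ y\prec x\}$ defines a continuous mapping $\Psi:\mathcal G\to F$, and $\Psi(f|_D)=f$ for all $f\in F$.*

### 2.2 Estimators

Let $\Pi\subset(0,\infty)^d$ be finite and let $N(B)$ count its points in $B$. A *$\Pi$-set* is a possibly empty union of boxes $[0,p]$ with $p\in\Pi$. For $t>0$, the maximum of $N(L)-t|L|$ over lower sets is attained at a $\Pi$-set. Let $L_t$ be the union of all maximizing $\Pi$-sets, and put
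$$G_\Pi(x)=\sup\{t>0:x\in L_t\},$$
with $\sup\emptyset=\max\emptyset=0$. The next two propositions are versions of standard facts; compare [14, 19].

**2.2 Proposition** (level sets)

*(i) The set $L_t$ is a maximizer and equals $\{G_\Pi\ge t\}$. Moreover, $G_\Pi(x)=\max\{G_\Pi(p):p\in\Pi,\ p\ge x\}$, the maximum value is $\int(G_\Pi-t)^+$, and $\int G_\Pi=\#\Pi$.*

*(ii) $N(L_t\cap U)\ge t|L_t\cap U|$ for upper sets $U$, and $N(L\setminus L_t)\le t|L\setminus L_t|$ for bounded lower sets $L$.*

*(iii) $G_\Pi\le G_{\Pi'}$ if $\Pi\subset\Pi'$, and $G_\Pi(p)\ge1/v(p)$ for $p\in\Pi$.*

*(iv) Let $a\ge0$ share no coordinate with a point of $\Pi$, and let $\Pi_a=\{p-a:p\in\Pi,\ p\ge a\}$. Then $G_\Pi(x)\le G_{\Pi_a}(x-a)$ for $x\ge a$.*

*(v) $G_{T\Pi}(Tx)=G_\Pi(x)/\det T$ for positive diagonal matrices $T$.*

With $\Pi^n=\{X^1,\dots,X^n\}$, the *Grenander estimator* is $\hat f^n=G_{\Pi^n}/n$. For $\delta\ge0$, consider the problem
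$$\text{minimize }\ -\frac1n\sum_{j=1}^n\log f(X^j)+\delta\sup f\quad\text{over densities } f\in F,\tag{1}$$
where $0\cdot\infty=0$. Put $e^n(t)=\int(\hat f^n-t)^+$ and $M^n(t)=1-e^n(t)=\int\min\{\hat f^n,t\}$.

**2.3 Proposition** (solutions) *The function $\zeta^n(t)=e^n(t)M^n(t)/t$ decreases strictly and continuously on $(0,\sup\hat f^n]$ from $|\{\hat f^n>0\}|$ to zero. If $\delta<|\{\hat f^n>0\}|$ and $\tau$ is the solution of $\zeta^n(\tau)=\delta$ in this interval, then the pointwise smallest solution of (1) is*
$$\min\{\hat f^n,\tau\}/M^n(\tau).$$
*In particular, $\hat f^n$ is the smallest maximum likelihood estimator.*

Thus no other choice among the maximum likelihood estimators has lower walls.

We use one standard coupling. Stopping the sample at an independent Poisson number with mean $n\pm n^{3/4}$ produces Poisson processes with intensities $(n\pm n^{3/4})f^0$. With probability tending to one, $\Pi^n$ lies between them.

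## 3 Limit Theory

### 3.1 Local Bounds

The first lemma finds a corner of a level set beyond which the set cannot spread.

**3.1 Lemma** (localization) *If $x\in L_t$ and $v(x)>0$, then there is $z\in\Pi\cap L_t$ such that*
$$v(z)\ge v(x),\qquad z\ge\frac{v(x)}{v(z)}\,x,\qquad L_t\cap\{y\ge\varepsilon z\}\subset[\varepsilon z,\varepsilon^{-d}z]\quad\text{for all }\varepsilon\in(0,1).$$

**Proof.** Let $\omega(y)=\min\{1,y_1/x_1,\dots,y_d/x_d\}$. Since $v\omega$ is nondecreasing, it attains its maximum over $L_t$ at some $z\in\Pi\cap L_t$. The first two claims follow from $v(z)\omega(z)\ge v(x)$.

If $y\in L_t$ and $y\ge\varepsilon z$, then $\omega(y)\ge\varepsilon\omega(z)$, and hence $v(y)\le v(z)/\varepsilon$. Every ratio $y_l/z_l$ is at least $\varepsilon$, so each is at most $\varepsilon^{-1}\varepsilon^{-(d-1)}$. □

Let $h(\rho)=\rho\log\rho-\rho+1$. A binomial or Poisson variable with mean at most $u$ is at least $\rho u$, $\rho>1$, with probability at most $e^{-uh(\rho)}$. The estimator obeys nearly the same bound.

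**3.2 Lemma** (upper bound) *Let $\Pi$ be a finite random set such that, for every Borel set $B$, $N(B)$ is binomial or Poisson with mean at most $\mu|B|$. For $1<\rho'<\rho$, there is $C=C(d,\rho,\rho')$ such that*
$$P\big(G_\Pi(x)\ge\rho\mu\big)\le C\exp\big(-\mu v(x)h(\rho')\big)\quad\text{for all }x.$$

**Proof.** By scaling, take $\mu=1$. We may assume that $\lambda:=v(x)\ge1$. Fix $\rho''\in(\rho',\rho)$ and $\varepsilon\in(0,1/2)$ with $(1-2\varepsilon)^dh(\rho'')\ge h(\rho')$. For $q\in(1,2)$, consider the grid of points $(x_1q^{m_1},\dots,x_dq^{m_d})$, $m\in\mathbb Z^d$, and the cells $[y,qy)$ based at these points.

Suppose that $x\in L_\rho$, and take $z$ from Lemma 3.1. Let $b$ be the least grid point with $b\ge\varepsilon z$, and put $A=L_\rho\cap\{y\ge b\}$. Then
$$[b,z]\subset A\subset[b,\varepsilon^{-d-1}b],\qquad |A|\ge(1-2\varepsilon)^dv(z),\qquad N(A)\ge\rho|A|,$$
where the last inequality is Proposition 2.2(ii).

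Let $A'$ be the union of the cells that meet $A$. Their lower corners belong to $A$, so $A'/q\subset L_\rho\cap[b/q,\varepsilon^{-d-1}b]$. Therefore,
$$|A'|\le q^d\big(|A|+d(q-1)\varepsilon^{-d^2}v(z)\big).$$
Fix $q$ so close to one that the right-hand side is at most $(\rho/\rho'')|A|$. Then $N(A')\ge\rho''|A'|$.

Let $j\ge0$ be the integer with $\lambda e^j\le v(z)<\lambda e^{j+1}$. Lemma 3.1 gives $z\ge e^{-j-1}x$, and hence also $z\le e^{d(j+1)}x$. This leaves at most $C(j+1)^d$ possibilities for $b$. For each $b$, there are at most $C$ possibilities for $A'$, and we need only those with $|A'|\ge(1-2\varepsilon)^d\lambda e^j$. The probability in question is thus at most
$$C\sum_{j\ge0}(j+1)^d\exp\big(-\lambda e^jh(\rho')\big)\le Ce^{-\lambda h(\rho')}.\qquad\square$$

**3.3 Lemma** (lower bound) *Let $\Pi\subset S$, $\mu>0$, and $f$ be bounded and nonincreasing on $S$. Put $\Delta=\sup_L|N(L)/\mu-\int_Lf|$, where $L$ ranges over the lower subsets of $S$. If $\eta>0$ and $x,x+\eta\mathbf 1\in S$, then*
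$$G_\Pi(x)/\mu\ge f(x+\eta\mathbf 1)-2\Delta\eta^{-d}.$$

**Proof.** Let $t>G_\Pi(x)/\mu$. The set $A=[0,x+\eta\mathbf 1]\setminus L_{\mu t}$ contains $[x,x+\eta\mathbf 1]$ and is the difference of two nested lower sets. By Proposition 2.2(ii),
$$t|A|\ge N(A)/\mu\ge f(x+\eta\mathbf 1)|A|-2\Delta.$$
Divide by $|A|\ge\eta^d$. □

To control $\Delta$, divide $S$ into $m^d$ congruent half-open cells. A lower set cuts at most one cell on each diagonal, and hence at most $dm^{d-1}$ cells in all. The law of large numbers then gives the classical fact that $\Delta\to0$ almost surely for $\Pi=\Pi^n$, $\mu=n$, and $f=f^0$; see [18].

Lemma 3.3 now bounds $\hat f^n(x)$ from below at interior points. For an upper bound, apply Proposition 2.2(iv) with $a<x$ close to $x$, Lemma 3.2 with $\mu=nf^0(a)$, and the Borel–Cantelli lemma. By monotonicity and the continuity of $f^0$, almost surely,
$$\hat f^n(x)\to f^0(x)\quad\text{for all }x\in(0,1)^d.\tag{2}$$

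We turn to the faces. For a nonempty set $I\subset\{1,\dots,d\}$, let
$$S_I=\{x\in[0,1)^d:x_i=0\text{ if and only if }i\in I\},$$
and let $\pi_I$ set the coordinates in $I$ to zero. We drop the braces when $I=\{i\}$. Proposition 2.2(iii) gives
$$\hat f^n(x)\ge g^n(x):=\max\{1/(nv(X^j)):j\le n,\ X^j\ge x\}.$$
At high levels, this bound by a single observation is almost an equality.

**3.4 Lemma** (high levels) *Let $x\in S_I$, $k=|I|$, and $\eta\in(0,1)$. There are $C$ and $t_0$ such that, for all $n\ge2$ and $t\ge t_0$,*
$$P\big(\hat f^n(x)\ge t,\ g^n(x)<(1-\eta)t\big)\le C\,(\log nt)^{k-1}\,t^{-2}.$$

**Proof.** Define $\varepsilon$ by $(1-\varepsilon)^d=1-\eta$. On the event, $L_{nt}$ contains an observation $x'\ge x$, and $tnv(x')>1/(1-\eta)$. Apply Lemma 3.1 to $x'$ to obtain an observation $z$, and put $u=tnv(z)$. Then $(1-\eta)u>1$ and $z\ge x/u$. Proposition 2.2(ii) with $U=\{y\ge\varepsilon z\}$ yields
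$$N([0,\varepsilon^{-d}z])\ge(1-\eta)u.$$
This box therefore contains, besides $z$, at least $r=\lceil(1-\eta)u\rceil-1\ge\max\{1,(1-\eta)u/2\}$ observations.

Given that $X^j=z$ for a fixed $j$, the number of other observations in the box is binomial with mean at most $Cu/t$. For large $t$, it reaches $r$ with probability at most
$$\big(eCu/(tr)\big)^r\le(C/t)^r\le Ct^{-1}e^{-cu}.$$

It remains to count the candidates $z$. For $0<s\le1$,
$$\big|\{y\in[0,1]^k:y_1\cdots y_k\le s\}\big|=s\sum_{i=0}^{k-1}\frac{(\log(1/s))^i}{i!}.\tag{3}$$
Integrate first over the coordinates in $I$. The expected number of observations with $m\le u<m+1$ and $z\ge x/u$ is at most
$$C\,\frac{m+1}{t}\,(\log nt)^{k-1}\prod_{l\notin I}\int_{x_l/(m+1)}^1\frac{dz_l}{z_l}\le C\,\frac{(m+1)^{d+1}}{t}\,(\log nt)^{k-1}.$$
Multiply by $Ct^{-1}e^{-cm}$ and sum over $m\ge1$. □

### 3.2 Main Results: Limits on the Faces

Define a measure on $S_I$, and its mass above $x\in S_I$, by
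$$\sigma_I(dy)=f^0(y)\prod_{l\notin I}\frac{dy_l}{y_l},\qquad\sigma(x)=\sigma_I(\{y\ge x\})\in(0,\infty).$$
For $I=\{1,\dots,d\}$, this is a mass $\beta$ at the origin. Put $\ell_k^n=(\log n)^{k-1}/(k-1)!$.

As $s\to0$, the fraction of the set in (3) on which some coordinate exceeds a fixed positive number tends to zero. Hence, if $x\in S_I$, $B\subset\{y\in S_I:y\ge x\}$ is a Borel set, and $|\log t^n|=o(\log n)$, then (3) and the continuity of $f^0$ give
$$nP\big(\pi_IX^1\in B,\ nv(X^1)\le1/t^n\big)=\big(\sigma_I(B)+o(1)\big)\,\ell^n_{|I|}/t^n.\tag{4}$$

For $|I|\ge2$, let $\Xi_I$ be independent Poisson processes on $S_I\times(0,\infty)$ with intensities $\sigma_I(dy)\,w^{-2}dw$. Put
$$Z(x)=\max\{w:(y,w)\in\Xi_I,\ y\ge x\},\qquad x\in S_I.$$
This is a max-stable process in the form of [8], with $P(Z(x)\le t)=e^{-\sigma(x)/t}$.

**3.5 Theorem** (faces of codimension two or more) *Jointly over any finite collection of points $x\in S_I$ with $|I|\ge2$, where $I$ may vary with the point,*
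$$\hat f^n(x)/\ell^n_{|I|}\to Z(x)\quad\text{in distribution}.$$
*In particular, $\sup\hat f^n/\ell^n_d\to\beta/\mathcal E$ in distribution. At each such point, $\hat f^n(x)\to\infty$ almost surely.*

**Proof.** The event $g^n(x)<t\ell^n_{|I|}$ says that no observation falls in
$$A^n(x,t)=\{y\ge x:nv(y)\le1/(t\ell^n_{|I|})\}.$$
For points $x^r\in S_I$ and levels $t_r>0$, (4) shows that
$$nP\Big(X^1\in\bigcup_rA^n(x^r,t_r)\Big)\to\int\max_r\frac{1\{y\ge x^r\}}{t_r}\,\sigma_I(dy).$$

Next, let $x\in S_I$ and $x'\in S_{I'}$, with some $l\in I\setminus I'$. On $A^n(x,t)\cap A^n(x',t')$, the coordinate $y_l$ is bounded away from zero. This intersection thus has probability $o(1/n)$. Since $(1-p)^n\to e^{-s}$ when $np\to s$, the joint convergence holds with $g^n$ in place of $\hat f^n$.

By Lemma 3.4 at level $t\ell^n_{|I|}$, for all $t>0$ and $\eta\in(0,1)$,
$$P\big(\hat f^n(x)\ge t\ell^n_{|I|},\ g^n(x)<(1-\eta)t\ell^n_{|I|}\big)\to0.$$
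Since $g^n(x)/\ell^n_{|I|}$ is tight, a finite grid of values of $t$ shows that $(\hat f^n(x)-g^n(x))/\ell^n_{|I|}\to0$ in probability.

Finally, for fixed $t$, (4) gives $P(g^n(x)<t)\le e^{-c\log n}$ for large $n$. This is summable along $n=2^m$, and $g^n\ge g^{2^m}/2$ for $2^m\le n<2^{m+1}$. Hence $g^n(x)\to\infty$ almost surely. □

On a face of codimension one, no normalization is needed and many observations contribute. For $i=1,\dots,d$, let $\Gamma_i$ be independent Poisson processes on $\{y>0:y_l<1\text{ for }l\ne i\}$ with intensities $f^0(\pi_iy)$. The *$i$th wall* is
$$W_i(x)=\lim_{R\to\infty}G_{\Gamma_i\cap\{y_i\le R\}}(x),\qquad x\in S_i.$$
The limit is monotone by Proposition 2.2(iii). For $x\in S$, define
$$f^\infty(x)=\begin{cases}f^0(x)&\text{if no coordinate of }x\text{ is zero},\\ \lim_{s\uparrow1}W_i(sx)&\text{if }x_i\text{ is the only zero coordinate},\\ \infty&\text{if two or more coordinates are zero}.\end{cases}$$

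**3.6 Theorem** (hypo-limit)

*(i) Almost surely $f^\infty\in F$, and $\hat f^n\to f^\infty$ in distribution under the hypo-distance.*

*(ii) Jointly over any finite collection of points $x\in S_i$, $i=1,\dots,d$, we have $\hat f^n(x)\to W_i(x)$ in distribution.*

*(iii) For $x\in S_i$, almost surely $f^0(x)\le W_i(x)<\infty$, and*
$$\lim_{t\to\infty}t\,P(W_i(x)>t)=\sigma(x).$$

**Proof.** We start with (ii). Let $T_i^s$ multiply the $i$th coordinate by $s$. For $x\in S_i$, Proposition 2.2(iii),(v) give
$$\hat f^n(x)=G_{T_i^n\Pi^n}(x)\ge\xi^n_R(x):=G_{T_i^n\Pi^n\cap\{y_i\le R\}}(x).$$
Each slab $\{y_i\le R/n\}$ has probability $O(1/n)$, and two of them intersect in a set of probability $O(1/n^2)$. By Poisson approximation and the uniform continuity of $f^0$, the $d$ sets $T_i^n\Pi^n\cap\{y_i\le R\}$ converge jointly, in total variation, to the independent sets $\Gamma_i\cap\{y_i\le R\}$. Thus the variables $\xi^n_R(x)$ converge jointly in distribution to $W_{i,R}(x):=G_{\Gamma_i\cap\{y_i\le R\}}(x)$.

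For a bound in the other direction, let $n'=n+n^{3/4}$. With probability tending to one, $\Pi^n$ is contained in a Poisson process with intensity $n'f^0$. The image of this process under $T_i^{n'}$ has intensity at most $f^0(\pi_iy)$, so it can be realized as a subset of $\Gamma_i$. Under this coupling, $\hat f^n(x)\le(n'/n)W_i(x)$ with probability tending to one.

Let $\varphi(u)=u/(1+u)$ on $[0,\infty]$. We obtain
$$\limsup_nE\big|\varphi(\hat f^n(x))-\varphi(\xi^n_R(x))\big|\le E\varphi(W_i(x))-E\varphi(W_{i,R}(x)).$$
The right-hand side vanishes as $R\to\infty$. This proves (ii), with values in $[0,\infty]$.

For (i), define $g^\infty$ on $D$ to be $f^0$ at interior points, $W_i$ on $S_i$, and $\infty$ elsewhere. By (2), Theorem 3.5, and (ii), $\hat f^n|_D\to g^\infty$ in distribution. Since $\mathcal G$ is closed, $g^\infty\in\mathcal G$ almost surely. This implies $W_i\ge f^0$ on $S_i$ and $\Psi g^\infty=f^\infty$. Proposition 2.1 and the continuous mapping theorem give (i).

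For (iii), (4) yields $P(g^n(x)\ge t)\to1-e^{-\sigma(x)/t}$. By (ii) and Lemma 3.4 with $k=1$, for each $\eta\in(0,1)$ and all large $t$,
$$1-e^{-\sigma(x)/t}\le P(W_i(x)>t)\le1-e^{-\sigma(x)/((1-\eta)t)}+Ct^{-2}.$$
Multiply by $t$, let $t\to\infty$, and then let $\eta\to0$. □

In particular, a wall has infinite mean at every point of $S_i$.

### 3.3 Cluster Points

The densities in $F$ that minimize the Kullback–Leibler divergence from $f^0$ are those equal to $f^0$ on $(0,1]^d$. The estimator selects the following subset of them:
$$F^\star=\{f\in F:\ f=f^0\text{ on }(0,1]^d,\ \ f(x)=\infty\text{ if two or more coordinates of }x\text{ are zero}\}.$$

**3.7 Theorem** (cluster points) *The support of the law of $f^\infty$ is $F^\star$. Almost surely, the set of cluster points of $\{\hat f^n\}$ is also $F^\star$. In particular, $f^0$ is almost surely not a cluster point.*

**Proof.** By (2), Theorem 3.5, Proposition 2.1, and the compactness of $\mathcal G$, almost surely every cluster point belongs to $F^\star$. The support is contained in $F^\star$ because this set is closed and contains $f^\infty$.

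Let $f\in F^\star$. To place $f$ in the support, it suffices to place $f|_D$ in the support of $g^\infty$. The walls are independent, so we fix $i$ and points $x^1,\dots,x^m\in S_i$. For $K\ge\beta$, there is a continuous nonincreasing function $w\ge f^0$ on the closure of $S_i$ with $w(x^r)=\min\{f(x^r),K\}$ for all $r$. For instance, take
$$w(y)=\max\Big\{f^0(y),\ \max_r\ \min\{f(x^r),K\}\,\big(1-K'\max_l(y_l-x^r_l)^+\big)^+\Big\}$$
with $K'$ large. It remains to show that $W_i$ is arbitrarily close to $w$ at these points with positive probability.

For $0<R_0<R$, let $\Gamma'$ be a Poisson process on the domain of $\Gamma_i$ with intensity

- zero where $y_i\le R_0$,
- $w(\pi_iy)$ where $R_0<y_i\le R$, and
- $f^0(\pi_iy)$ where $y_i>R$.

Its law is absolutely continuous with respect to that of $\Gamma_i$. Let $W'$ be the wall constructed from $\Gamma'$, and let $x$ be one of the points $x^r$.

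Since $\Gamma'$ has no point with $y_i\le R_0$, Proposition 2.2(i) allows us to replace the $i$th coordinate of $x$ by $R_0$ when computing $W'(x)$. Apply Proposition 2.2(iv) with $a=sx$, $0<s<1$, and then Lemma 3.2 with $\mu=w(sx)$. For every $\rho>1$, this gives
$$P\big(W'(x)>\rho\,w(sx)\big)\le Ce^{-cR_0},$$
uniformly in $R$.

For a lower bound, keep only the points with $y_i\le R$ and map this slab onto $S$. Apply Lemma 3.3 with $\mu=R$ and the function $w\circ\pi_i$. For fixed $R_0$, we have $\Delta\to0$ in probability as $R\to\infty$. Thus $W'(x)\ge w(\pi_i(x+\eta\mathbf 1))-o_P(1)$ for every small $\eta>0$.

Choosing first $R_0$ and then $R$ large makes $W'$ arbitrarily close to $w$ at all the points with probability at least $1/2$. Absolute continuity gives the claim for $W_i$. Hence the support is $F^\star$.

Finally, let $O\subset F$ be an open set that meets $F^\star$. Then
$$P(\hat f^n\in O\text{ infinitely often})\ge\liminf_nP(\hat f^n\in O)\ge P(f^\infty\in O)>0.$$
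The event on the left is invariant under finite permutations of the sample. By the Hewitt–Savage zero-one law, it has probability one. Apply this to a countable base of $F$. □

## 4 Applications

Both applications use many boxes that contribute independently. Fix $\beta'\in(0,\beta)$ and choose $\kappa>0$ with $f^0(\kappa\mathbf 1)>\beta'$. By the coupling of Section 2.2 and thinning, $\Pi^n$ contains, with probability tending to one, a Poisson process with intensity $n\beta'$ on $[0,\kappa]^d$.

Given an integer $m\ge2$ and $0<V\le\log n$, let $\mathcal B^n(m,V)$ consist of the points $b$ with $nv(b)=V$ and
$$b_i=\kappa m^{-j_i},\qquad j_i\in\mathbb Z\cap\big[0,\log n/(2d\log m)\big],\qquad i<d.$$
There are at least $(\log n/(2d\log m))^{d-1}$ such points, and for large $n$ they lie in $[0,\kappa]^d$. We call $(b/m,b]$ the *core* of $b$.

Distinct points $b,b'$ have the same volume, and the ratios of their coordinates are powers of $m$. Hence $b_i\le b_i'/m$ for some $i$, so $[0,b]$ is disjoint from the core of $b'$.

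### 4.1 Trimming the Boundary Layer

For $0<\lambda^n=o(n)$, let $H^n=\{x\in S:nv(x)\ge\lambda^n\}$. The *trimmed estimator*
$$\tilde f^n(x)=\max\{\hat f^n(y):y\in H^n,\ y\ge x\}$$
is the smallest function in $F$ that agrees with $\hat f^n$ on $H^n$. Its height obeys a law of the Erdős–Rényi type [6].

**4.1 Theorem** (width of the boundary layer)

*(i) If $\lambda^n/\log\log n\to\gamma\in(0,\infty)$, then $\sup\tilde f^n\to\beta\rho_\gamma$ in probability, where $\rho_\gamma>1$ solves $\beta\gamma\,h(\rho_\gamma)=d-1$.*

*(ii) $\tilde f^n\to f^0$ in probability under the hypo-distance if and only if $\lambda^n/\log\log n\to\infty$.*

**Proof.** Let $q>1$ and $1\le\lambda\le n$. Every $y\in S$ with $nv(y)\ge\lambda$ dominates a point $y'$ whose coordinates are powers of $1/q$ and which satisfies $q^{-d}\lambda\le nv(y')\le\lambda$. There are at most $C(\log n)^{d-1}$ such points. Take $q$ close to one and apply Lemma 3.2. For $a\in[0,1)^d$ and $1<\rho'<\rho$, we obtain
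$$P\Big(\sup_{y\in S,\ nv(y)\ge\lambda}G_{\Pi^n_a}(y)\ge\rho nf^0(a)\Big)\le C(\log n)^{d-1}e^{-\lambda f^0(a)h(\rho')}.\tag{5}$$
The case $a=0$ gives the upper bound in (i).

For the lower bound, let $1<\rho<\rho_1<\rho_\gamma$. Choose $\beta'<\beta$ and $\eta\in(0,1)$ such that
$$\theta:=\gamma(1-\eta)^{-d}\beta'\,h(\rho_1\beta/\beta')<d-1,$$
and then choose $m$ with $\rho_1(1-5d\eta^{-d}/m)\ge\rho$. Put $V=(1-\eta)^{-d}\lambda^n$ and $\mu=\rho_1\beta V$.

For $b\in\mathcal B^n(m,V)$, divide $[0,b]$ into $m^d$ congruent cells. Call $b$ *full* if each cell in its core contains at least $\mu m^{-d}$ points of the Poisson process with intensity $n\beta'$. These events are independent. By Stirling's formula, each has probability at least $(\log n)^{-\theta-o(1)}$. Thus some $b$ is full with probability tending to one.

For such a $b$, keep exactly $\lceil\mu m^{-d}\rceil$ points in each cell of its core, discard all others, and map $[0,b]$ onto $S$. At most $dm^{d-1}$ cells lie outside the core, and a lower set cuts at most $dm^{d-1}$ cells. Hence Lemma 3.3 applies with $f\equiv1$ and $\Delta\le2d/m+o(1)$. By Proposition 2.2(iii),(v), for large $n$,
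$$\hat f^n((1-\eta)b)\ge\rho_1\beta(1-5d\eta^{-d}/m)\ge\rho\beta.$$
Since $(1-\eta)b\in H^n$, this proves (i).

Suppose that $\lambda^n/\log\log n$ is bounded along a subsequence. By (i) and monotonicity in $\lambda^n$, along that subsequence $\sup\tilde f^n$ exceeds a fixed number greater than $\beta$ with probability tending to one. This rules out hypo-convergence to $f^0$.

Conversely, suppose that the ratio tends to infinity, and fix $\eta\in(0,1)$. For $x\in H^n$, put $a_i=\eta(\lceil x_i/\eta\rceil-2)^+$. Then $a\in[0,1)^d$ takes finitely many values, and $\eta x_i\le x_i-a_i\le2\eta$. In particular, $nv(x-a)\ge\eta^d\lambda^n$.

By Proposition 2.2(iv) and (5), with probability tending to one, $\hat f^n(x)\le(1+\eta)f^0(a)$ for all $x\in H^n$. Since $\eta$ is arbitrary and $f^0$ is uniformly continuous and nonincreasing,
$$\sup_S\,(\tilde f^n-f^0)^+\to0\quad\text{in probability}.$$
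Every interior point eventually belongs to $H^n$. Therefore (2) and monotonicity supply the matching lower bound at each point of $D$. Proposition 2.1 completes the proof. □

### 4.2 Penalization of the Height of the Mode

Let $0\le\delta^n\to0$, and let $\check f^n$ be the smallest solution of (1) with $\delta=\delta^n$. By (2), $|\{\hat f^n>0\}|\to1$. Thus, almost surely, Proposition 2.3 describes $\check f^n$ for all large $n$.

**4.2 Theorem** (effect of the penalty)

*(i) $\sup\check f^n\to\beta$ in probability if and only if $n\delta^n/(\log n)^{d-1}\to\infty$.*

*(ii) In that case, $\check f^n\to\min\{f^\infty,\beta\}$ in distribution under the hypo-distance.*

*(iii) $\check f^n\to f^0$ in probability under the hypo-distance if and only if the condition in (i) holds and $f^0=\beta$ on all the coordinate faces.*

**Proof.** We first establish two bounds on $ne^n(t)=\max_L\{N(L)-tn|L|\}$:
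$$E[ne^n(t)]\le C_t(\log n)^{d-1}\quad\text{for }t>\beta,\tag{6}$$
$$P\big(ne^n(\beta+\eta)\ge c\,\eta^{-1}(\log n)^{d-1}\big)\to1\quad\text{for small }\eta>0,\tag{7}$$
where $c$ does not depend on $\eta$.

For (6), choose $q>1$ with $tq^{-d}>\beta$. Partition $(0,1]^d$ into the cells $Q=\prod_i(q^{-m_i-1},q^{-m_i}]$, with integers $m_i\ge0$. If $Q$ meets a lower set $L$, then $Q/q\subset L$. Consequently,
$$ne^n(t)\le\sum_Q\big(N(Q)-tq^{-d}n|Q|\big)^+.$$
By the Chernoff bound, a summand has expectation at most $Cue^{-cu}$, where $u=n|Q|$. At most $(K+1)^{d-1}$ cells have $\sum_im_i=K$, and for these $u$ is a constant multiple of $nq^{-K}$. Summing over $K$ gives (6).

For (7), take $\beta'=\beta-\eta$ and $V=(4\eta)^{-2}$. It suffices to count only the points of the Poisson process with intensity $n\beta'$. Let $J$ consist of those $b\in\mathcal B^n(2,V)$ for which the count in the core exceeds its mean by at least $\sqrt V$. These events are independent. By the central limit theorem, their probability is bounded away from zero for small $\eta$. Hence $\#J\ge c(\log n)^{d-1}$ with probability tending to one.

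Put $L=\bigcup_{b\in J}[0,b]$, and let $A$ be obtained from $L$ by removing the cores of the points in $J$. Then $A$ meets no core. Given $J$, the count $N(A)$ is therefore Poisson with mean $n\beta'|A|\le\beta V\#J$. Since $n|L|\le V\#J$,
$$N(L)-(\beta+\eta)n|L|\ \ge\ \#J\,(\sqrt V-2\eta V)+N(A)-n\beta'|A|\ =\ \frac{\#J}{8\eta}+O_P(\sqrt{\#J}).$$
This proves (7).

Let $\tau^n$ solve $\zeta^n(\tau^n)=\delta^n$. By (2), almost surely $M^n(t)\to\int\min\{f^0,t\}$ for all $t>0$. For $t<\beta$, it follows that $\zeta^n(t)$ has a positive limit. Hence $\liminf\tau^n\ge\beta$ and $M^n(\tau^n)\to1$ almost surely. Recall that $\sup\check f^n=\tau^n/M^n(\tau^n)$.

If $n\delta^n/(\log n)^{d-1}\to\infty$, then (6) gives $P(\zeta^n(t)<\delta^n)\to1$ for every $t>\beta$. Thus $\tau^n\to\beta$ in probability. If the ratio is bounded along a subsequence, then (7), with $\eta$ small enough, gives $P(\tau^n>\beta+\eta)\to1$ along that subsequence. This proves (i).

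Under the condition in (i), $\check f^n|_D\to\min\{g^\infty,\beta\}$ in distribution. Proposition 2.1 gives (ii).

For (iii), hypo-convergence to $f^0$ implies convergence of the heights, so the condition in (i) is necessary. Given this condition, consistency holds if and only if $\min\{f^\infty,\beta\}=f^0$ almost surely. This is the case when $f^0=\beta$ on the faces, because $f^\infty\ge f^0$. Otherwise it fails. Indeed, by Theorem 3.7, the support of $\min\{f^\infty,\beta\}$ contains the version of $f^0$ that equals $\beta$ on all the faces. □

## A Proofs

**Proof of Proposition 2.1:** For fixed $y$, the set $\{x\in S:y\prec x\}$ is a relatively open upper subset of $S$. Hence $\Psi g$ is usc and nonincreasing. Also, $\Psi g\ge g$ on $D$.

Every $x\in S$ is the limit of points $y^k\in D$ with $y^k\prec x$. For $f\in F$, monotonicity gives $\Psi(f|_D)\ge f$, and upper semicontinuity along $y^k$ gives the reverse inequality.

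Let $g^n\to g$ in $\mathcal G$ and $x^n\to x$. If $y\in D$ and $y\prec x$, then $y\prec x^n$ for large $n$, so $\limsup\Psi g^n(x^n)\le g(y)$. Taking the infimum over $y$ verifies the first condition for hypo-convergence. For the second,
$$\liminf_n\Psi g^n(y^k)\ge g(y^k)\ge\Psi g(x)\quad\text{for every }k,$$
and a diagonal sequence gives the conclusion. □

**Proof of Proposition 2.2:** Write $\nu_t(B)=N(B)-t|B|$. The identity $\nu_t(L\cup L')+\nu_t(L\cap L')=\nu_t(L)+\nu_t(L')$ shows that unions of maximizers are maximizers. Thus $L_t$ is one. Comparing it with $L_t\setminus U$ and $L_t\cup L$ proves (ii). We also have the following criterion:
$$\text{if }K\text{ is a }\Pi\text{-set and }\nu_t(K\setminus L_t)\ge0,\text{ then }K\subset L_t.\tag{8}$$
Indeed, $K\cup L_t$ is then a maximizing $\Pi$-set.

For $s<t$, (ii) and (8) give $L_t\subset L_s$. There are finitely many $\Pi$-sets, so $L_s$ is constant for $s$ slightly below $t$. By continuity, this set is also a maximizer at $t$, and hence equals $L_t$. It follows that $L_t=\{G_\Pi\ge t\}$. The formula for $G_\Pi(x)$ holds because each $L_t$ is a $\Pi$-set.

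The maximum value is piecewise affine in $t$, with slope $-|L_t|$ almost everywhere. It vanishes for large $t$ and tends to $\#\Pi$ as $t\downarrow0$. Integration completes (i).

For the first claim in (iii), apply (8) for $\Pi'$ to the level set $K$ of $\Pi$; its hypothesis follows from (ii). For the second, let $t=1/v(p)$. If $p\notin L_t$, then $\nu_t([0,p]\setminus L_t)\ge0$, which contradicts (8).

For (iv), $K=(L_t\cap\{y\ge a\})-a$ is a $\Pi_a$-set. Removing from $K$ the level set of $\Pi_a$ at $t$ leaves a translate of the intersection of $L_t$ with an upper set. Thus (ii) and (8) apply again. Part (v) is a change of variables. □

**Proof of Proposition 2.3:** The function $M^n$ is concave with $M^n(0)=0$, so $M^n(t)/t$ is nonincreasing. It tends to $|\{\hat f^n>0\}|$ as $t\downarrow0$. The function $e^n$ decreases strictly from one to zero on the stated interval. This proves the assertions about $\zeta^n$.

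Put $\nu=M^n(\tau)$. Let $g\in F$ be positive at the observations, with $r=\sup g<\infty$. Integration over levels and Proposition 2.2(i) give
$$\frac1n\sum_{j=1}^n\log g(X^j)-\nu\int g=\log r-\int_0^r\Big(1-\frac{N(\{g\ge s\})}{n}+\nu s\,|\{g\ge s\}|\Big)\frac{ds}{s}\ \le\ \Phi(r),$$
where $\Phi(r)=\log r-\int_0^rM^n(\nu s)\,ds/s$.

The derivative $\Phi'(r)=e^n(\nu r)/r$ is nonincreasing and equals $\delta$ at $r=\tau/\nu$. Hence this value of $r$ maximizes $\Phi(r)-\delta r$. The function $g^\star=\min\{\hat f^n,\tau\}/\nu$ is a density with supremum $\tau/\nu$, and it gives equality in the display. It is therefore optimal among bounded densities.

An unbounded density $g\in F$ can be replaced by the bounded function $x\mapsto\max\{g(X^j):X^j\ge x\}$. This preserves the likelihood and increases neither the integral nor the penalty, so the same bound applies. Thus $g^\star$ solves (1).

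By strict concavity of the logarithm, all solutions agree at the observations. By Proposition 2.2(i), $g^\star$ is the smallest function in $F$ with these values. □
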